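# AN INTEGRAL TEST FOR THE DENSITY OF PROPER EFFICIENT POINTS IN ORLICZ AND LORENTZ FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Orlicz and Musielak–Orlicz function spaces in which the proper efficient points of every weakly compact convex set are norm-dense in its efficient frontier. The order is the natural one, the measure is nonatomic and $\sigma$-finite, and the Orlicz function is finite and vanishes only at zero. The criterion is the divergence of an integral. When it fails, some weakly compact convex set has an isolated efficient point which is not proper. We also solve the problem for Lorentz spaces on the half-line. In particular, density holds for certain cones which contain weakly null sequences of unit vectors, and so have no bounded base.

## 0. Introduction

Scalarization is useful in vector optimization to the extent that it recovers the efficient frontier. Arrow, Barankin and Blackwell showed that every efficient point of a compact convex set in $\mathbb R^n$ is a limit of minimizers of strictly positive functionals [Arrow 1]. In function spaces one can usually expect only weak compactness, while one still wants approximation in norm.

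Such approximation was obtained for Bishop–Phelps cones in [Jahn 1] and for cones with a bounded base in [Petschke 1]. For the latter, Borwein and Zhuang proved that even the super efficient points are dense, with no convexity assumption [Borwein-Zhuang, Theorem 4.2]. Further sufficient conditions appear in [Gong 1], [Ng 1] and the survey [Daniilidis 1]. To our knowledge, the published hypotheses on the cone alone all force its weakly null sequences to converge in norm. In the other direction, Daniilidis, De Bernardi and Miglierina showed that density fails for the positive cone of $\ell_2$. They suggested that a bounded base, or some variant of it, is essentially necessary [Daniilidis 2].

In this paper we locate the exact boundary in two classical families of function spaces. For a Musielak–Orlicz space $L_\varphi$ over a nonatomic $\sigma$-finite measure, with $0<\varphi(\omega,t)<\infty$ for $t>0$, density holds for all weakly compact convex sets if and only if the following is true.

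**(H)** *For every $K>0$ there are $A>1$ and an integrable function $h\ge0$ such that, for almost all $\omega$ and all $t\ge 0$,*
$$K\varphi(\omega,t)\le\int_1^A\varphi(\omega,t/u)\,du+h(\omega).$$

For a Lorentz space $\Lambda_{w,p}$ on $(0,\infty)$, with the usual assumptions on the weight, the criterion is that $p=1$ and $\int_1^\infty w(t)\,dt/t=\infty$. These results are Theorems 4.5 and 5.2. In both, it makes no difference whether properness is understood in the sense of Henig, of Borwein, or of positive scalarization.

For example, on the half-line let $\varphi(t)$ behave like $t/\log^\beta(e+1/t)$, with $\beta>0$. The cone always contains weakly null unit vectors, and density holds precisely when $\beta\le1$.

The usual proofs show that the sections of the set by dilating cones shrink to a point. In the example they need not shrink. We instead use convexity to average bad approximations and improve them again, until the set is forced to be unbounded. The counterexamples are built from the concave functions $a\mapsto\min(1,a/t)$, familiar as Hardy–Littlewood averages of indicator functions.

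## 1. Preliminaries

Throughout, $X$ is a real Banach function space over a $\sigma$-finite measure $\mu$, with closed unit ball $B$ and positive cone $S$. Sets $C\subset X$ are nonempty, and we minimize. We assume that there is a functional $f_0(x)=\int xg_0\,d\mu$ of norm one with $g_0>0$ almost everywhere. This will be checked for the spaces we use. Put
$$\Theta:=\{s\in S\mid f_0(s)=1\},\qquad S_\delta:=\operatorname{cl}[\operatorname{cone}(\Theta+\delta B)]\quad(0<\delta<1).$$
Our notation follows [Borwein-Zhuang]. For $x\in C$:

(1) $x\in E(C,S)$, the set of *efficient points*, if $(C-x)\cap-S=\{0\}$.

(2) $x\in PE(C,S)$, the set of *proper efficient points* of [Borwein 1], if $\operatorname{cl}[\operatorname{cone}(C-x)]\cap-S=\{0\}$.

(3) $x\in Pos(C,S)$ if $x$ minimizes over $C$ a continuous linear functional which is strictly positive on $S\setminus\{0\}$.

(4) $x\in HE(C,\Theta)$, the set of *Henig efficient points*, if $x\in PE(C,S_\delta)$ for some $\delta$.

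By [Borwein-Zhuang, Corollary 2.6], $x$ is Henig efficient if and only if $x\in E(C,S_\delta)$ for some $\delta$. For convex $C$,
$$HE(C,\Theta)\subset Pos(C,S)\subset PE(C,S)\subset E(C,S).\tag{1.1}$$
The first inclusion follows by separating $C$ from $x-\operatorname{int}S_\delta$, and the others are immediate.

Both lemmas of this section are standard. The first is the dilating cone argument of [Henig 1] and [Borwein-Zhuang]. The second is the disjointification of [Kadec 1].

**Lemma 1.1.** *If $C$ is weakly compact, $c\in C$ and $\eta>0$, then there is $x\in HE(C,\Theta)$ with $\|(x-c)^+\|\le\eta$.*

*Proof.* If $v=a(\theta+\delta b)$ with $a\ge0$, $\theta\in\Theta$ and $b\in B$, then $\|v^-\|\le a\delta$ and $f_0(v)\ge a(1-\delta)$. Hence
$$(1-\delta)\|v^-\|\le\delta f_0(v)\qquad(v\in S_\delta).$$
In particular, $f_0$ is strictly positive on $S_\delta\setminus\{0\}$. A minimizer $x$ of $f_0$ on the weakly compact set $C\cap(c-S_\delta)$ therefore lies in $E(C,S_\delta)$. Taking $v=c-x$ gives $\|(x-c)^+\|\le\delta(1-\delta)^{-1}\operatorname{diam}C$, which is at most $\eta$ for small $\delta$. □

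**Lemma 1.2.** *Suppose that the norm of $X$ is order continuous. Every weakly null sequence in $S$ has a subsequence $(y_n)$ which tends to zero almost everywhere, and for which there are pairwise disjoint $d_n\in S$ with $\|y_n-d_n\|\to0$.*

*Proof.* Since $f_0(y_n)\to0$, a subsequence tends to zero almost everywhere. By order continuity, $\|y_n\wedge v\|\to0$ for each $v\in S$. We may thus assume that $\|y_n\wedge y_i\|\le4^{-n}$ for $i<n$. Put
$$d_n:=\Big(y_n-\sum_{i\ne n}y_n\wedge y_i\Big)^+.$$
Then $\|y_n-d_n\|\le n4^{-n}$. Also $d_n$ vanishes wherever $y_n\le y_i$ for some $i\neq n$, so the $d_n$ are disjoint. □

## 2. Cascades

In this section we extract from a failure of density a family of sequences which can be averaged and enlarged repeatedly.

**Definition 2.1.** A *cascade of height* $\varepsilon>0$ is a decreasing sequence of nonempty bounded convex sets $D_n\subset X$ such that

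(a) if $d_n\in D_n$ for all $n$, then $d_n\to0$ weakly and $\|d_n^-\|\to0$;

(b) for every $z\in D_n$ there is $d\in D_n$ with $\|d\|\ge\varepsilon$ and $\|(z-d)^+\|\le1/n$.

**Proposition 2.2.** *Suppose that $X$ has no cascade, and let $C$ be weakly compact and convex. Then $HE(C,\Theta)$ is norm-dense in $E(C,S)$. Moreover, $E(C,S)$ is a singleton or has no isolated points.*

*Proof.* Let $x_0\in E(C,S)$. Put $D:=x_0-C$, so that $D\cap S=\{0\}$, and let
$$D_n:=\{d\in D\mid\|d^-\|<1/n\}.$$
These sets are convex and contain $0$. If $d_n\in D_n$, every weak cluster point of $(d_n)$ lies in $D\cap S$. Hence (a) holds by weak compactness.

Given $z=x_0-c\in D_n$ and $\eta>0$, take $x$ from Lemma 1.1 and put $d:=x_0-x$. Then $\|(z-d)^+\|\le\eta$. Since $d^-\le z^-+(z-d)^+$, we have $d\in D_n$ for small $\eta$. If $x_0$ were at positive distance from $HE(C,\Theta)$, then $(D_n)$ would be a cascade. This proves density.

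Now suppose that $x_0$ is isolated in $E(C,S)$ and that $x_1$ is another efficient point. Then $x_0-x_1\notin-S$, so $g(x_0-x_1)>0$ for some positive functional $g$. The convex set $D_n':=\{d\in D_n\mid g(d)>0\}$ contains small positive multiples of $x_0-x_1$. If $z\in D_n'$, the point $d$ constructed above satisfies $g(d)\ge g(z)-\eta\|g\|>0$ for small $\eta$. Thus $d\in D_n'$, and $x$ is an efficient point other than $x_0$. Hence $(D_n')$ is a cascade, a contradiction. □

Given a cascade, call a sequence $(y_n)$ in $S$ *admissible* if $\operatorname{dist}(y_n,D_n)\to0$.

**Lemma 2.3.** *Let $(D_n)$ be a cascade of height $\varepsilon$, and let $R:=\sup\{\|d\|\mid d\in D_1\}$.*

(1) *Admissible sequences exist. They are weakly null and satisfy $\limsup\|y_n\|\le R$.*

(2) *Admissibility is preserved by subsequences, by finite convex combinations, and by norm-null perturbations within $S$.*

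(3) *If $(z_n)$ is admissible, there is an admissible $(y_n)$ with $y_n\ge z_n$ and $\liminf\|y_n\|\ge\varepsilon$.*

(4) *If $(y^j_n)_n$ is admissible and $I_j\subset\mathbb N$ is infinite for each $j$, there are $n_j\in I_j$ such that $(y^j_{n_j})_j$ is admissible.*

*Proof.* If $d_n\in D_n$, then $(d_n^+)$ is admissible. The rest of (1) and (2) follows from (a), since the $D_n$ are convex and decrease.

For (3), apply (b) to points $z_n'\in D_n$ with $\|z_n-z_n'\|\to0$. This gives $d_n\in D_n$ with $\|d_n\|\ge\varepsilon$ and $\|(z_n-d_n)^+\|\to0$. Take $y_n:=z_n\vee d_n$.

For (4), choose $n_j\ge j$ in $I_j$ with $\operatorname{dist}(y^j_{n_j},D_{n_j})\le1/j$. □

## 3. Isolated efficient points

Let us call a weakly compact convex set $C$ *exceptional* if $0$ is an isolated point of $E(C,S)$ and $0\notin PE(C,S)$. For such a set $PE(C,S)$ is not dense in $E(C,S)$. By Lemma 1.1 and (1.1), it has efficient points other than $0$.

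We construct exceptional sets from concave maps on the simplex
$$\Delta:=\Big\{\lambda\in[0,1]^{\mathbb N}\;\Big|\;\sum\lambda_n\le1\Big\},$$
which is compact and metrizable in the product topology. The quadratic cost used in the proof is adapted from the example in [Daniilidis 2].

**Proposition 3.1.** *Let $\Phi_n:[0,1]\to S$, $n\ge1$, be norm-continuous, concave, increasing and injective, with $\Phi_n(0)=0$. Let $0\ne u\in S$, and let $u,\Phi_1(1),\Phi_2(1),\dots$ be pairwise disjoint. Suppose that*

(1) *$\Phi(\lambda):=\sum\Phi_n(\lambda_n)$ converges in norm for every $\lambda\in\Delta$;*

(2) *$\inf\{\|\Phi(\lambda)\|\mid\sum\lambda_n=1\}>0$;*

(3) *for every $\eta>0$ there are $m$ and $n_0$ such that $\|m^{-1}\sum_{i=1}^m\Phi(\lambda^i)\|\le\eta$ whenever $\lambda^1,\dots,\lambda^m\in\Delta$ have disjoint finite supports contained in $[n_0,\infty)$.*

*Then $X$ contains an exceptional set.*

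*Proof.* We first show that $\Phi$ is continuous into the weak topology. Let $\lambda^k\to\lambda$ in $\Delta$. If $N_k\to\infty$ slowly enough, then $\sum_{n\le N_k}\Phi_n(\lambda_n^k)\to\Phi(\lambda)$ in norm. Choose $M_k>N_k$ so that $\sum_{n>M_k}\Phi_n(\lambda^k_n)\to0$ in norm. It remains to see that
$$v_k:=\sum_{N_k<n\le M_k}\Phi_n(\lambda_n^k)$$
is weakly null. Otherwise some functional is at least $1$ on a subsequence, along which we may take the intervals $(N_k,M_k]$ to be disjoint. This contradicts (3).

The function $\kappa(\lambda):=\max_n\lambda_n^2/n$ is convex and continuous on $\Delta$, and vanishes only at $0$. Hence
$$G(\lambda):=\Phi(\lambda)-\kappa(\lambda)u$$
is concave, and $G(\Delta)$ is weakly compact. Let $D$ be the closed convex hull of $G(\Delta)$ and the arc $\{a\Phi_1(1)-a^2u\mid0\le a\le1\}$. It is weakly compact by Krein's theorem. The set $G(\Delta)-S$ is convex and weakly closed, and it contains the arc because $\Phi_1$ is concave. Therefore
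$$G(\Delta)\subset D\subset G(\Delta)-S.\tag{3.1}$$

Since $u$ is disjoint from $\Phi(\lambda)$, the inequality $G(\lambda)\ge0$ forces $\lambda=0$. So $0$ is a maximal element of $D$. By (3.1), every maximal element has the form $G(\lambda)$.

Suppose that $0<\sum\lambda_n<1$, and choose $n$ with $1/n\le\kappa(\lambda)$. Increasing $\lambda_n$ slightly increases $\Phi(\lambda)$ and leaves $\kappa(\lambda)$ unchanged. Thus $G(\lambda)$ is not maximal. Every nonzero maximal element therefore has $\sum\lambda_n=1$. As $\|G(\lambda)\|\ge\|\Phi(\lambda)\|$, condition (2) shows that $0$ is isolated among the maximal elements.

Finally, $\Phi_1(1)=\lim_{a\downarrow0}a^{-1}(a\Phi_1(1)-a^2u)$ is a nonzero element of $S\cap\operatorname{cl}[\operatorname{cone}(D)]$. Hence $C:=-D$ is exceptional. □

**Example 3.2.** Suppose that $e_0,e_1,\dots\in S$ are disjoint and equivalent to the unit vector basis of $\ell_p$, where $1<p<\infty$. Proposition 3.1 applies with $u=e_0$ and $\Phi_n(a)=a^{1/p}e_n$, since the averages in (3) have norm $O(m^{1/p-1})$. For $X=\ell_2$ this recovers the negative result of [Daniilidis 2].

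## 4. The density theorem for Orlicz spaces

In this section $(\Omega,\mu)$ is a nonzero, nonatomic, $\sigma$-finite measure space. The function $\varphi:\Omega\times[0,\infty)\to[0,\infty)$ is measurable in $\omega$, convex in $t$, and vanishes exactly at $t=0$. Put
$$\rho(x):=\int\varphi(\omega,|x(\omega)|)\,d\mu,\qquad\|x\|:=\inf\{a>0\mid\rho(x/a)\le1\}.$$
The Musielak–Orlicz space $L_\varphi$ consists of the functions of finite norm [Musielak 1]. It is an Orlicz space when $\varphi$ does not depend on $\omega$. We often suppress $\omega$.

If $g_0$ is integrable and $0<g_0\le\varphi(\cdot,1)$, then $g_0|x|\le g_0+\varphi(|x|)$. So a multiple of $g_0$ provides the functional $f_0$ of §1.

For $k\ge0$ define
$$\varphi_k(t):=2^k\varphi(2^{-k}t),\qquad\rho_k(x):=2^k\rho(2^{-k}x).$$
By convexity these are nonincreasing in $k$. Each $\rho_k$ is additive on disjoint functions, and
$$\rho_k(x+y)\ge\rho_k(x)+\rho_k(y)\qquad(x,y\in S).\tag{4.1}$$
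The integral of $\varphi(t/u)$ over $2^k\le u\le2^{k+1}$ lies between $\varphi_{k+1}(t)/2$ and $\varphi_k(t)$. Hence (H) is equivalent to the following: for every $K$ there are $N$ and an integrable $h\geq 0$ with
$$K\varphi(t)\le\sum_{k=0}^N\varphi_k(t)+h\qquad(t\ge0).\tag{4.2}$$

Recall that $\varphi$ satisfies the $\Delta_2$ *condition* if $\varphi(2t)\le L\varphi(t)+h$ for some constant $L$ and some integrable $h\ge0$. Taking $K=2$ in (4.2) gives $\varphi\le N\varphi_1+h$. Thus (H) implies $\Delta_2$. We need the following familiar consequences.

**Lemma 4.1.** *Under $\Delta_2$, each $\rho_k$ is bounded and Lipschitz on bounded sets, $\rho(x_n)\to0$ implies $\|x_n\|\to0$, and the norm is order continuous.*

*Proof.* We have $\rho\le1$ on $B$ and $\rho(2x)\le L\rho(x)+\int h$. So the convex function $\rho$ is bounded, and hence Lipschitz, on bounded sets. The same follows for $\rho_k$.

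If $\rho(x_n)\to0$, every subsequence has a further subsequence tending to zero almost everywhere. Since
$$\varphi(2|x_n|)\le L\varphi(|x_n|)+\min\{h,\varphi(2|x_n|)\},$$
dominated convergence gives $\rho(2x_n)\to0$. Iteration gives $\|x_n\|\to0$. Order continuity now follows from dominated convergence. □

The next proposition rests on a comparison. Averaging an admissible sequence lowers $\rho_0+\dots+\rho_N$ by an amount bounded independently of $N$. Under (H), enlarging it again gains more than that amount.

**Proposition 4.2.** *If $\varphi$ satisfies* (H), *then $L_\varphi$ has no cascade.*

*Proof.* Suppose there is a cascade of height $\varepsilon$. Define
$$P_k:=\sup\Big\{\limsup_n\rho_k(y_n)\;\Big|\;(y_n)\text{ admissible}\Big\}.$$
These numbers are finite and nonincreasing.

We claim that $P_k\to0$. Suppose instead that $P_k>c>0$ for all $k$. By Lemma 2.3(4) there is an admissible sequence with $\rho_n(y_n)>c$ for all $n$. Hence $\liminf_n\rho_k(y_n)\ge c$ for each $k$. By Lemmas 1.2 and 4.1, some disjoint admissible sequence $(d_n)$ has the latter property. Passing to a subsequence, we may assume that $\rho_n(d_n)\ge c/2$.

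Convexity gives $\rho(ad_n)\ge ca/2$ for $a\ge2^{-n}$, and so
$$\rho(ad_n)\ge(c/2)(a-2^{-n})\qquad(a\ge0).$$
By disjointness, $\rho\ge c/4$ on the convex hull of $\{d_n\mid n\ge2\}$. Since $(d_n)$ is weakly null, this contradicts Mazur's theorem. The claim is proved.

We now fix constants, in the following order. Choose $\beta>0$ so that $\rho(x)\le\beta$ implies $\|x\|\le\varepsilon/3$. Choose $j$ with $P_j<\beta$, and then $K$ with
$$K\beta\ge jP_0+2.$$
Take $N$ and $h$ from (4.2), and put
$$\Psi:=\sum_{k=0}^N\rho_k,\qquad V:=\sup\Big\{\limsup_n\Psi(y_n)\;\Big|\;(y_n)\text{ admissible}\Big\}<\infty.$$

By Lemmas 1.2 and 4.1 there is a disjoint admissible sequence $(y_n)$ for which the limits $p_k:=\lim_n\rho_k(y_n)$ all exist and $\sum_{k=0}^Np_k>V-1$. The averages
$$z_n:=2^{-j}\sum_{i=1}^{2^j}y_{n+i}$$
form an admissible sequence. Disjointness gives
$$\rho_k(z_n)=2^{-j}\sum_{i=1}^{2^j}\rho_{k+j}(y_{n+i})\longrightarrow p_{k+j}.$$
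Since $p_j<\beta$, we have $\|z_n\|\le\varepsilon/3$ for large $n$. Moreover,
$$\lim\Psi(z_n)=\sum_{k=j}^{N+j}p_k\ge V-1-jP_0.\tag{4.3}$$

By Lemma 2.3(3) there are $s_n\in S$ such that $(z_n+s_n)$ is admissible and $\liminf\|z_n+s_n\|\ge\varepsilon$. For large $n$ we then have $\|s_n\|>\varepsilon/3$, and so $\rho(s_n)>\beta$. The sequence $(s_n)$ is weakly null, so after passing to a subsequence it tends to zero almost everywhere. By (4.2),
$$K\varphi(s_n)\le\sum_{k=0}^N\varphi_k(s_n)+\min\{h,K\varphi(s_n)\}.$$
The integral of the last term tends to zero. Hence $\liminf\Psi(s_n)\ge K\beta$. Together with (4.1) and (4.3), this yields
$$\liminf\Psi(z_n+s_n)\ge V-1-jP_0+K\beta\ge V+1,$$
contrary to the definition of $V$. □

For the converse we need disjoint functions on which a given inequality fails. The selection is the one customarily used to embed $\ell_\infty$ when $\Delta_2$ fails; compare [Turett 1].

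**Lemma 4.3.** *Let $T_1(\omega)\supset T_2(\omega)\supset\cdots$ be open subsets of $(0,\infty)$ such that $\{\omega\mid t\in T_n(\omega)\}$ is measurable for all $t$ and $n$. Suppose that none of the functions*
$$h_n(\omega):=\sup\{\varphi(\omega,t)\mid t\in T_n(\omega)\cup\{0\}\}$$
*is integrable. Then there are disjoint $x_n\in S$ with $\rho(x_n)=1$ and $x_n(\omega)\in T_n(\omega)\cup\{0\}$.*

*Proof.* The suprema may be taken over rational $t$, so the $h_n$ are measurable. Call a measurable set *large* if no $h_n$ is integrable on it. Since the $h_n$ decrease, if a union of two sets is large then so is one of them.

Let $\Omega'$ be large and fix $n$. Enumerate the positive rationals. For $\omega\in\Omega'$ let $v_k(\omega)$ be the largest of the first $k$ which lies in $T_n(\omega)$, or zero if there is none. Then $\varphi(v_k)\uparrow h_n$ on $\Omega'$. So for some $k$ the nonatomic $\sigma$-finite measure $\varphi(v_k)\,d\mu$ on $\Omega'$ has mass greater than $2$.

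Choose disjoint sets $U,U'\subset\Omega'$ of mass $1$ for this measure. One of $\Omega'\setminus U$ and $\Omega'\setminus U'$ is large, say the first. Put $x_n:=v_k1_U$ and continue inside $\Omega'\setminus U$. Starting from $\Omega'=\Omega$ and $n=1$, we obtain the sequence. □

**Proposition 4.4.** *If $\varphi$ does not satisfy* (H), *then $L_\varphi$ contains an exceptional set.*

*Proof.* We consider two cases.

(1) Suppose that $\Delta_2$ fails. Let $T_n:=\{t>0\mid2^n\varphi(t/2)<\varphi(t)\}$. Since $\varphi(t)\le2^n\varphi(t/2)+h_n$, no $h_n$ is integrable. Lemma 4.3 gives disjoint $x_n\in S$ with $\rho(x_n)=1$ and $\rho(x_n/2)\le2^{-n}$. For $a\in\ell_\infty$, the pointwise sum $\sum a_nx_n$ therefore has norm between $\|a\|_\infty$ and $2\|a\|_\infty$.

Let $(b_n)$ be dense in the positive part of the unit ball of $\ell_2$, and define
$$Jv:=\sum\langle v,b_n\rangle x_n\qquad(v\in\ell_2).$$
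Since $\sup_n|\langle v,b_n\rangle|=\max\{\|v^+\|,\|v^-\|\}$, the map $J$ is an isomorphic embedding. Also $Jv\ge0$ if and only if $v\ge0$. Hence $J$ carries the exceptional set of Example 3.2 to an exceptional set in $L_\varphi$.

(2) Suppose that $\Delta_2$ holds. Fix $K$ for which (4.2) fails for every $N$ and $h$. Let
$$T_n:=\Big\{t>0\;\Big|\;\sum_{k=0}^n\varphi_k(t)<K\varphi(t)\Big\}.$$
Since $K\varphi\le\sum_{k=0}^n\varphi_k+Kh_n$, no $h_n$ is integrable. Lemma 4.3 gives disjoint $x_n\in S$ with $\rho(x_n)=1$ and $\sum_{k=0}^n\rho_k(x_n)\le K$.

Along a subsequence, $\rho_k(x_n)\to q_k$ for each $k$, and $\sum q_k\le K$. Put $r_l:=\sum_{k\ge l}q_k$, so that $r_l\to0$. Set one of the functions aside as $u$. Pass to a further subsequence of the others, and relabel it so that $\sum_{k=0}^{3n}|\rho_k(x_n)-q_k|\le1/n$. Then
$$\sum_{k=l}^{3n}\rho_k(x_n)\le r_l+1/n\qquad(0\le l\le n).\tag{4.4}$$

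Lyapunov's theorem states that a finite nonatomic measure with values in $\mathbb R^d$ has convex range [Lindenstrauss 1, Theorem 2.c.9]. We apply it to $U\mapsto(\rho_k(x_n1_U))_{0\le k\le3n}$. Repeated halving gives disjoint sets $U_{n,0},\dots,U_{n,2n}$ with
$$\rho_k(x_n1_{U_{n,j}})=2^{-j-1}\rho_k(x_n)\qquad(0\le k\le3n).\tag{4.5}$$
Define
$$\Phi_n(a):=\sum_{j=0}^{2n}\min(1,2^ja)\,x_n1_{U_{n,j}}\qquad(0\le a\le1).$$
These maps are continuous, concave and increasing. The term $j=0$ makes them injective. We verify the three conditions of Proposition 3.1.

If $a\ge4^{-n}$, let $m\ge0$ be the least integer with $2^ma\ge1$. Then $m\le2n$ and $2^{-m}\ge a/2$. The terms with $j\ge m$ give
$$\rho(\Phi_n(a))\ge2^{-m}-2^{-2n-1}\ge(a-4^{-n})/2.$$
The final bound is trivial for $a<4^{-n}$. Consequently
$$\sum_n\rho(\Phi_n(\lambda_n))\ge1/3\quad\text{whenever }\sum\lambda_n=1.\tag{4.6}$$

For an upper bound, let $0\le l\le n$ and $0\le m\le2n$. From (4.5) and the identity $\rho_l(2^{-i}v)=2^{-i}\rho_{l+i}(v)$ we get
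$$\rho_l(\Phi_n(2^{-m}))=2^{-m-1}\sum_{j=0}^{m-1}\rho_{l+m-j}(x_n)+\sum_{j=m}^{2n}2^{-j-1}\rho_l(x_n).$$
By (4.4) this is at most $2^{-m}(r_l+1/n)$. Given $a\in[0,1]$, take the largest $m\le2n$ with $a\le2^{-m}$. Then $2^{-m}\le2a+4^{-n}$, and so
$$\rho_l(\Phi_n(a))\le(2a+4^{-n})(r_l+1/n)\qquad(0\le l\le n).\tag{4.7}$$

With $l=0$, (4.7) and Lemma 4.1 show that $\sum\Phi_n(\lambda_n)$ converges in norm for $\lambda\in\Delta$. This is condition (1). Condition (2) follows from (4.6), since $\rho(x)\le\|x\|$ on $B$.

Finally, let $l\ge1$, and let $\lambda^1,\dots,\lambda^{2^l}\in\Delta$ have disjoint supports in $[l,\infty)$. By (4.7),
$$\rho\Big(2^{-l}\sum_i\Phi(\lambda^i)\Big)=2^{-l}\sum_i\rho_l(\Phi(\lambda^i))\le3(r_l+1/l).$$
The right side tends to zero, so Lemma 4.1 gives condition (3). □

We can now state the main theorem.

**Theorem 4.5.** *Let $X=L_\varphi$, with its natural order, over a nonzero nonatomic $\sigma$-finite measure, where $0<\varphi(\omega,t)<\infty$ for $t>0$. The following are equivalent:*

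(1) *$HE(C,\Theta)$ is norm-dense in $E(C,S)$ for every weakly compact convex $C$;*

(2) *$Pos(C,S)$ is norm-dense in $E(C,S)$ for every weakly compact convex $C$;*

(3) *$PE(C,S)$ is norm-dense in $E(C,S)$ for every weakly compact convex $C$;*

(4) *for every weakly compact convex $C$, the set $E(C,S)$ is a singleton or has no isolated points;*

(5) *$\varphi$ satisfies* (H).

*Proof.* By Propositions 4.2 and 2.2, (5) implies (1) and (4). By (1.1), (1) implies (2) and (2) implies (3). If (5) fails, the exceptional set of Proposition 4.4 violates both (3) and (4). □

**Corollary 4.6.** *In Theorem 4.5, suppose that $\varphi$ does not depend on $\omega$. Put*
$$I(A,t):=\frac1{\varphi(t)}\int_1^A\varphi(t/u)\,du.$$
*If $\mu$ is finite, then* (1)–(4) *are equivalent to*
$$\lim_{A\to\infty}\ \liminf_{t\to\infty}I(A,t)=\infty.$$
*If $\mu$ is infinite, they are equivalent to*
$$\lim_{A\to\infty}\ \inf_{t>0}I(A,t)=\infty.$$

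*Proof.* In (H) we may replace $h$ by its essential infimum. This is zero when $\mu$ is infinite. When $\mu$ is finite every constant is integrable. Since $\varphi(t)\to\infty$, condition (H) then concerns only large $t$, and takes the stated form. □

**Example 4.7.** (a) On $[0,1]$, the function $\varphi(t)=t\log(e+t)$ has $I(A,t)\to\log A$ as $t\to\infty$, so density holds in $L\log L$. For $\varphi(\omega,t)=t^{p(\omega)}$ with $1\le p(\omega)<\infty$, condition (H) holds exactly when $p=1$ almost everywhere.

(b) On $(0,\infty)$, let
$$\varphi(t):=\int_0^t\frac{ds}{\log^\beta(e+1/s)},\qquad\beta>0.$$
For $u\ge1$ we have $\log(e+u/s)\le(1+\log u)\log(e+1/s)$. Hence
$$\varphi(t/u)\ge\frac{\varphi(t)}{u(1+\log u)^\beta},\qquad\text{while}\qquad\varphi(1/u)\le\frac1{u\log^\beta(e+u)}.$$
By Corollary 4.6, density holds for all weakly compact convex sets if and only if $\beta\le1$.

(c) Take $0<\beta\le1$ in (b), and let $s_n:=1_{(n,n+1)}$ for $n\ge0$. On the mean of any $m$ distinct $s_n$, the value of $\rho$ is $m\varphi(1/m)$, which tends to zero. So $(s_n)$ is weakly null, although its norm is constant. In particular, $S$ has no bounded base.

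Put $\tau_n:=f_0(s_n)/n$ and
$$C:=\{0\}\cup\{\tau_ns_0-s_n\mid n\ge1\}.$$
This set is weakly compact, and $0$ is an isolated efficient point. For each $\delta$ we have $s_n-\tau_ns_0\in S_\delta$ for large $n$, so $0$ is not Henig efficient. Thus convexity cannot be dropped from Theorem 4.5(1).

The point $0$ remains efficient in the closed convex hull of $C$, but the sections of that hull by $-S_\delta$ do not shrink in diameter. So the argument of [Borwein-Zhuang, Theorem 4.2] is not available in this space.

(d) In the same space, Henig efficiency cannot be replaced by super efficiency. In a lattice, $x$ is super efficient when there is $M$ with $\|v\|\le M\|v^+\|$ on $\operatorname{cl}[\operatorname{cone}(C-x)]$; see [Borwein-Zhuang, (2.3)]. Consider the compact convex set
$$C:=\Big\{\sum2^{-n}a_ns_n\;\Big|\;\sum a_n^2\le1\Big\}.$$
At an efficient point, the numbers $b_n:=-2^na_n$ are nonnegative and some $b_j$ is positive. The closed cone contains every finite sum $\sum v_ns_n$ with $\sum b_nv_n\ge0$. Let $b:=\inf b_n$. If $b=0$, the vectors $(b_n/b_j)s_j-s_n$ rule out every $M$. If $b>0$, so do the vectors $b_j(bm)^{-1}\sum_{i=1}^ms_{j+i}-s_j$. Hence $C$ has no super efficient point.

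## 5. The density theorem for Lorentz spaces

In this section $\mu$ is Lebesgue measure on $(0,\infty)$. The weight $w$ is positive and nonincreasing, with $\int_0^1w<\infty$ and $\int_0^\infty w=\infty$. Write $x^*$ for the decreasing rearrangement of $|x|$. For $1\le p<\infty$, the Lorentz space $\Lambda_{w,p}$ has the order continuous norm
$$\|x\|:=\Big(\int_0^\infty x^*(t)^pw(t)\,dt\Big)^{1/p}.$$
The functionals $x\mapsto\int_n^{n+1}x$ are uniformly bounded, and a weighted sum of them provides $f_0$.

The next lemma is in the spirit of the results on disjoint sequences in [Figiel 1].

**Lemma 5.1.** *Let $y_n\ge0$ in $\Lambda_{w,1}$ tend to zero in measure, and let $\inf\|y_n\|>a>0$. Then there is a positive functional $g$ of norm at most one with $g(y_n)>a$ along a subsequence.*

*Proof.* The functions $y_n^*$ tend to zero uniformly on compact subsets of $(0,\infty)$. So we can choose inductively a subsequence, and disjoint relatively compact measurable sets $J_n\subset(0,\infty)$, with $\int_{J_n}y_n^*w>a$.

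For a nonatomic $\sigma$-finite measure and $y,v\geq0$, the supremum of $\int y\tilde v$ over the nonnegative $\tilde v$ equimeasurable with $v$ equals $\int y^*v^*$ [Bennett 1, Chapter 2, Theorems 2.2 and 2.7]. Hence there is $g_n\ge0$, equimeasurable with $w1_{J_n}$, such that $\int y_ng_n>a$.

Put $g:=\sup g_n$. For every $s>0$,
$$\mu\{g>s\}\le\sum_n\mu(J_n\cap\{w>s\})\le\mu\{w>s\}.$$
Thus $g^*\le w$, and integration against $g$ is the required functional. □

**Theorem 5.2.** *For $X=\Lambda_{w,p}$ on $(0,\infty)$, with its natural order and $w$ as above, each of the statements* (1)–(4) *of Theorem 4.5 is equivalent to*
$$p=1\quad\text{and}\quad\int_1^\infty\frac{w(t)}t\,dt=\infty.\tag{5.1}$$

*Proof.* As before, it suffices to find an exceptional set when (5.1) fails and to exclude cascades when it holds.

(1) Suppose that $p>1$. Let $y_n$ be indicators of disjoint sets whose measures tend to zero, normalized in $\Lambda_{w,1}$. By Lemma 5.1 and disjointness, a subsequence is equivalent to the unit vector basis of $\ell_1$. Along it, $(y_n^{1/p})$ is equivalent in $\Lambda_{w,p}$ to the basis of $\ell_p$. Example 3.2 applies.

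(2) Suppose that $p=1$ and the integral converges. Then $H(t):=\min(1,1/t)$ belongs to $X$. By dominated convergence,
$$v_k^*\le H\ \text{ and }\ v_k\to0\text{ in measure}\quad\Longrightarrow\quad\|v_k\|\to0.\tag{5.2}$$
Put $u:=1_{(0,1)}$, and for $n\ge1$ let
$$\Phi_n(a)(t):=\min\Big(1,\frac a{t-n}\Big)\quad(n<t<n+1),$$
with value zero elsewhere. These maps are concave, increasing and injective. They are continuous by (5.2).

For $s>0$ we have $\mu\{\Phi_n(a)>s\}\le a/s$. So for $\lambda\in\Delta$ the tails of $\sum\Phi_n(\lambda_n)$ tend to zero in measure and have rearrangements at most $H$. By (5.2) the series converges in norm. If $\sum\lambda_n=1$, then $\Phi(\lambda)=1$ on a set of measure one. Finally, the mean of $m$ disjoint functions $\Phi(\lambda^i)$ has rearrangement at most $\min(1/m,1/t)$, whose norm tends to zero. Proposition 3.1 applies.

(3) Suppose that (5.1) holds and that there is a cascade of height $\varepsilon$. We claim that there is $\gamma>0$ such that every admissible sequence with $\liminf\|y_n\|\ge\varepsilon$ satisfies $\mu\{y_n>\gamma\}\ge\gamma$ for large $n$. Otherwise Lemma 2.3(4) yields an admissible sequence which tends to zero in measure and has norms above $\varepsilon/2$. By Lemma 5.1 it is not weakly null, which is impossible.

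For $i\ge0$, consider the property
$$\liminf_n y_n^*(t)\ge\gamma2^{-i}\quad\text{for all }0<t<\gamma2^i.\tag{$Q_i$}$$
It passes to subsequences and to larger sequences. It also survives norm-null perturbations. Indeed, $d^*(t)\ge y^*(t+\tau)-(y-d)^*(\tau)$, and $(y-d)^*(\tau)\le\|y-d\|/\int_0^\tau w$.

We show by induction that for each $k$ some admissible sequence has $(Q_0),\dots,(Q_k)$. The case $k=0$ follows from Lemma 2.3(3) and the choice of $\gamma$. Given such a sequence for $k$, we may take it to be disjoint by Lemma 1.2. Then $z_n:=(y_n+y_{n+1})/2$ is admissible, and
$$z_n^*(2t)\ge\tfrac12\min\{y_n^*(t),y_{n+1}^*(t)\}.$$
So $(z_n)$ has $(Q_1),\dots,(Q_{k+1})$. The larger sequence supplied by Lemma 2.3(3) has $(Q_0)$ as well. This completes the induction.

Fatou's lemma and Lemma 2.3(1) now give, for every $k$,
$$R\ge\sum_{i=1}^k\gamma2^{-i}\int_{\gamma2^{i-1}}^{\gamma2^i}w(t)\,dt\ge\frac{\gamma^2}2\int_\gamma^{\gamma2^k}\frac{w(t)}t\,dt.$$
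This contradicts (5.1). □

## Conclusion

In the spaces considered here, the norm density theorem for weakly compact convex sets does not require a bounded base, or even that weakly null positive sequences converge in norm. It depends on how quickly such sequences lose size under averaging. If the decay is slow enough for the integral to diverge, convexity forces density. Otherwise an improper efficient point can be isolated from all the others.

Our counterexamples under $\Delta_2$ divide a function into arbitrarily small parts, and so use the absence of atoms. We do not claim that (H) is necessary for sequence spaces, nor do we give a criterion for arbitrary ordering cones.
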